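# Abrupt or Gradual? Learning the Speed of a Structural Change from a Panel with Unknown Break Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a panel of $n$ regressions in which each series moves from one coefficient vector to another, at its own unknown date and along a monotone path. The move takes on the order of $h$ periods, where $h$ diverges but is of smaller order than the error $\omega$ with which one break can be dated. Under normal errors, no single series can distinguish such a move from a jump. We determine what the panel can learn about it, in the worst case over the dates. The mean duration can be estimated consistently if and only if $n(h/\omega)^3\to\infty$. For a common path the condition is $n(h/\omega)^4\to\infty$, and for the distribution of heterogeneous paths it is $n(h/\omega)^r\to\infty$ for every $r$. For testing that all breaks are abrupt, we find the exact limit of the minimax power under normal errors. A t-statistic attains this limit to any prescribed accuracy without knowledge of the coefficients, the dates or the error distribution. The results assume errors that are independent over time and across series with bounded fourth moments, bounded exogenous regressors with stable second moments, interior breaks of comparable size, and a time span $T$ with $T/\omega\to\infty$.

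JEL: C12, C14, C23. Key words: gradual adjustment, minimax test, panel, structural break.

## 1 Introduction

An aggregate can respond slowly to a shock for two reasons. Each agent may adjust at once, but at a date of its own, or each agent may adjust gradually. This distinction separates fixed from convex adjustment costs in economics (Hamermesh, 1989), sudden from incremental learning in psychology (Estes, 1956), and stepping from ramping neurons (Latimer et al., 2015). It is hard to settle because both explanations can produce the same average response and individual records are noisy.

Carrasco and Peltier (2024) measure how fast agents react under the first explanation. They date one break in each of $n$ regressions by least squares and recover the density of the dates by deconvolution. The dating error is of order $\omega$, the noise variance divided by the squared size of the shift (Bai, 1997). As $n$ grows, their estimator resolves features much finer than $\omega$. Reading these features as reaction times requires each change to be instantaneous at that finer scale, which no individual series can verify.

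We ask what a panel reveals about an adjustment that is shorter than the dating error. Each series has its own unknown coefficients and date, and adjusts over a span of order $h$, with $1\ll h\ll\omega\ll T$. We take the errors to be independent, the regressors bounded and exogenous, and the shifts comparable in size. In the worst case over the dates and error distributions, the answer is as follows.

| Object | Consistently estimable if and only if |
|---|---|
| Mean duration of the adjustment | $h\gg\omega n^{-1/3}$ |
| Adjustment path, when common to all series | $h\gg\omega n^{-1/4}$ |
| Distribution of heterogeneous paths | $h\gg\omega n^{-1/r}$ for every $r$ |

These thresholds come with three more precise results. First, we construct statistics that estimate the correlation functions of the paths. When breaks are abrupt they have mean exactly zero, so $n$ may be arbitrarily large relative to $T$. Second, we find the best power, constant included, for distinguishing two distributions of paths under normal errors, and show that these statistics attain it. If the two distributions first differ at order $r$, a series carries information proportional to $(h/\omega)^{r+1}/6$. For $r\ge4$, optimality requires a longer time span. Third, we obtain the exact minimax power for testing abruptness against all monotone, heterogeneous adjustments of a given mean duration that are completed within a span $o(\omega)$.

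Earlier work on the form of a change mostly concerns one series. Lin and Teräsvirta (1994) model smooth transitions, and Song, Banerjee and Kosorok (2016) fit a step to curves that approach one. Panel methods sharpen dating when the dates are common (Bai, 2010; Kaddoura, 2026), or maintain abruptness when the dates differ (Joseph and Wolfson, 1993; Chan, 2023). For randomly shifted curves, Bigot and Gadat (2010) obtain minimax rates for the shape when the density of the shifts is known, and Castillo and Loubes (2009) estimate that density from consistent estimates of the shifts. Neither kind of information is available here. We know of no earlier detection boundary for our problem.

The closest ideas come from multi-reference alignment, where a signal is observed in heavy noise after a random cyclic shift. There, the first shift-invariant moment on which two signals differ governs their divergence, and third moments recover a generic signal (Perry et al., 2019; Bandeira, Niles-Weed and Rigollet, 2020; see also Bendory et al., 2019). We borrow this principle. The usual expansion around pure noise is not available to us, because a permanent shift in a long sample is a strong signal. We expand instead around a mixture of abrupt breaks, after splitting the difference of the likelihoods into local pieces. This produces an extra factor $h/(6\omega)$ and thresholds that do not involve $T$. Our statistics use out-of-sample residuals, as in Brown, Durbin and Evans (1975), and the sample-splitting idea of Schick (1986).

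Section 2 states the model and Section 3 introduces the correlation functions. Section 4 constructs the statistics. Sections 5, 6 and 7 treat optimal power, the test of abruptness, and estimation. Section 8 concludes and Section 9 contains the proofs.

## 2 Model and overview

For $j=1,\dots,n$ and $t=1,\dots,T$, we observe $x_{jt}$, of fixed dimension, and

$$y_{jt}=x_{jt}'\beta_j+x_{jt}'\delta_j\,M_j\Big(\frac{t-k_j}{h}\Big)+\varepsilon_{jt}.\tag{1}$$

The date $k_j$ is a real number. The *profile* $M_j$ belongs to $\mathcal M_L$, the set of distribution functions with mean zero and support in $[-L,L]$. The zero mean fixes the meaning of the date. The profile $M^0=1_{[0,\infty)}$ gives the abrupt break of Carrasco and Peltier (2024). Coefficients that do not change correspond to zero entries of $\delta_j$.

The *duration* of the adjustment is $hD(M_j)$, where
$$D(M)=\int M(x)\{1-M(x)\}\,dx .$$
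It vanishes only for $M^0$. A linear transition over $d$ periods has duration $d/6$.

Limits are taken as $n\to\infty$. All quantities in (1), as well as $T$, $L$ and $\omega$ below, may depend on $n$. The constants $C_0\ge1$ and $\tau\in(0,1/2)$ are fixed.

**A1.** The $\varepsilon_{jt}$ are independent over $j$ and $t$, with mean zero, variance $\sigma_j^2\in[1/C_0,C_0]$ and $E\varepsilon_{jt}^4\le C_0$.

**A2.** The regressors are nonrandom and $\|x_{jt}\|\le C_0$. There are matrices $Q_j\ge I/C_0$ and positive integers $m_0=o(h)$ such that
$$\max_{j,s}\Big\|\frac1{m_0}\sum_{t=s+1}^{s+m_0}x_{jt}x_{jt}'-Q_j\Big\|\to0 .$$

**A3.** The numbers $\omega_j=\sigma_j^2/\delta_j'Q_j\delta_j$ lie in $[\omega/C_0,C_0\omega]$. Moreover $L\ge1$, $Lh/\omega\to0$ and $\omega/T\to0$.

**A4.** $k_j\in[\tau T,(1-\tau)T]$ and $M_j\in\mathcal M_L$.

Assumption A2 implies $h\to\infty$. Strictly exogenous random regressors are handled by conditioning. For bounded i.i.d. regressors, Hoeffding's inequality gives the convergence in A2, in probability, when $h/\log(nT)\to\infty$.

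The dates and profiles are nonrandom, except when we impose the following.

**B.** $L=1$, the profiles are i.i.d. with law $\Pi$ on $\mathcal M_1$, and the dates and profiles are jointly independent of the errors. The dates may depend on the profiles.

Write $\lambda=h/\omega$, $\lambda_j=h/\omega_j$ and

$$N_r=\frac16\sum_{j=1}^n\lambda_j^{\,r+1}\asymp n\lambda^{r+1}.\tag{2}$$

Two natural approaches fail in this setting. A single series is uninformative: under normal errors, replacing $M_j$ by $M^0$ changes its law by a Kullback–Leibler divergence $O(L\lambda)\to0$. The average path is also uninformative: it is a distribution function, so abrupt breaks with dates drawn from it reproduce it exactly.

We use instead a property of pairs of observations. After an abrupt break, a series that has left its old regime is already in its new one. After a gradual change, it can have left the old regime at $t_1$ without having reached the new one at $t_2>t_1$. We measure this in short blocks of time, and weight each block by the probability, computed from the other blocks, that it contains the change.

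## 3 Correlation functions of the profile

For $r\ge2$ and $u=(u_2,\dots,u_r)$ with $0\le u_2\le\dots\le u_r$, define

$$A_r^M(u)=\int M(x)\prod_{i=2}^r\{1-M(x+u_i)\}\,dx .\tag{3}$$

This function is Lipschitz, is bounded by $D(M)$, and vanishes for $u_r\ge2L$. Let $A_r^\Pi$ and $D(\Pi)$ be the averages of $A_r^M$ and $D(M)$ under $\Pi$. Inner products and norms of functions of $u$ refer to Lebesgue measure on the ordered set above.

If $X_1,X_2$ are independent draws from $M$, then $A_2^M(u)=E(X_2-X_1-u)_+$. Since $X_2-X_1$ is symmetric, $A_2^\Pi$ is nonincreasing with slope at least $-1/2$, so

$$D(\Pi)-u/2\le A_2^\Pi(u)\le D(\Pi)=A_2^\Pi(0).\tag{4}$$

A profile and its mirror image have the same $A_2$. Higher orders remove this ambiguity.

**Lemma 1.** A profile $M\in\mathcal M_1$ is determined by $A_2^M$ and $A_3^M$. A law $\Pi$ on $\mathcal M_1$ is determined by $(A_r^\Pi)_{r\ge2}$.

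The constant in (2) comes from the limiting likelihood ratio of the change-point problem.

**Lemma 2.** Let $Z(u)=\exp\{W(u)-|u|/2\}$, where $W$ is a two-sided Brownian motion. Then
$$E\,\frac{\int Z^2}{(\int Z)^2}=E\,\frac1{\int Z}=\frac16 .$$

## 4 Construction of the statistic

Fix $r\ge2$. A *lag window* is a function $\psi(u)$ with $\|\psi\|>0$ that is Lipschitz on $\{u_r\le R\}$ and zero elsewhere, for some finite $R$. Put $\ell=\lceil(Lh\omega)^{1/2}\rceil$ and $\ell_0=\lceil\ell^{3/4}h^{1/4}\rceil$. Then
$$Lh\ll\ell\ll\omega,\qquad(\ell h)^{1/2}\ll\ell_0\ll\ell .$$
The construction uses the scales $h,L,\omega$ and the constants $C_0,\tau$. It does not use the individual $\omega_j$. We describe it for one series and drop the index $j$.

**Step 1: pilot estimates.** Compute $\hat\beta$ and $\hat\sigma^2$ by least squares on the first $\lfloor\tau T/2\rfloor$ observations. Compute $\hat\beta+\hat\delta$ by least squares on the last $\lfloor\tau T/2\rfloor$. Set $\hat\gamma=\hat\delta/\hat\sigma^2$ if this is defined and has norm at most $2C_0^3\omega^{-1/2}$, and $\hat\gamma=0$ otherwise.

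**Step 2: block statistics.** Cut the remaining observations into blocks of length $\ell$ and discard incomplete blocks at the ends. The origin of the grid is uniform modulo $\ell$ and is drawn independently for each series.

Split each block, from left to right, into a sample $\mathcal R_1$, a *core*, and samples $\mathcal R_2,\dots,\mathcal R_r$. Each $\mathcal R_i$ has length $\ell_0$. Let $\hat\theta_i$ be the least-squares coefficient on $\mathcal R_i$. For $t$ in the core, put
$$e_{1t}=y_t-x_t'\hat\theta_1,\qquad e_{it}=x_t'\hat\theta_i-y_t\quad(i\ge2).$$
The first residual measures the distance already covered, and the others the distance that remains. For block $b$, define

$$U_b=\sum_{t_1<\dots<t_r\text{ in the core}}\psi\Big(\frac{t_2-t_1}h,\dots,\frac{t_r-t_1}h\Big)\prod_{i=1}^r(x_{t_i}'\hat\gamma)\,e_{it_i}.\tag{5}$$

Set $U_b=0$ if one of these regressions is singular.

**Step 3: weights.** Let $z_b=\sum_{t\in b}(x_t'\hat\gamma)(y_t-x_t'\hat\beta-x_t'\hat\delta/2)$, and let $\zeta_b$ be the point of $[-1,1]$ nearest to $z_b$. Define

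$$P_b=\frac{\exp(\sum_{c>b}\zeta_c)}{\sum_a\exp(\sum_{c>a}\zeta_c)} .\tag{6}$$

This approximates the posterior probability of block $b$ under a flat prior and normal errors. Let $\hat\pi_b$ be $P_b$ computed with $\zeta_b$ replaced by zero. It does not use the observations in block $b$.

Finally, restoring the index $j$, set

$$S_j=\frac h\ell\sum_b\hat\pi_{jb}U_{jb},\qquad t_n=\frac{\sum_jS_j}{(\sum_jS_j^2)^{1/2}},\qquad\hat a_r(\psi)=\|\psi\|^2\frac{\sum_jS_j}{\sum_jS_j^2}.\tag{7}$$

A statistic that is undefined is set to zero.

**Lemma 3.** Suppose that the regressors are nonrandom and the errors of series $j$ are independent with mean zero. If $M_j=M^0$, then $ES_j=0$ for every $T$, $k_j$, $\beta_j$ and $\delta_j$.

Thus estimating the coefficients creates no incidental parameter bias under abruptness. The next result covers gradual change as well.

**Theorem 1.** Assume A1 to A4, and fix $r$ and $\psi$. Uniformly over $j$, the dates and the profiles,

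$$ES_j=\frac{\lambda_j^{r+1}}6\Big\{\langle\psi,A_r^{M_j}\rangle+o\big(1+D(M_j)\big)\Big\},\qquad ES_j^2=\frac{\lambda_j^{r+1}}6\big\{\|\psi\|^2+o(1)\big\}.\tag{8}$$

If also $\liminf n\lambda^2>0$, then along every sequence of dates and profiles,
$$\frac{\sum_jS_j^2}{N_r\|\psi\|^2}\xrightarrow{P}1,\qquad\frac{\sum_j(S_j-ES_j)}{\sqrt{N_r}\,\|\psi\|}\xrightarrow{d}\mathcal N(0,1).$$

Under B, condition on the dates and profiles and apply the law of large numbers to the bounded variables $\langle\psi,A_r^{M_j}\rangle$. If $\liminf N_r>0$, this gives

$$\hat a_r(\psi)=\langle\psi,A_r^\Pi\rangle+\frac{\|\psi\|}{\sqrt{N_r}}\,G_n+o_p(1),\qquad G_n\xrightarrow{d}\mathcal N(0,1).\tag{9}$$

## 5 Optimal power

By Lemma 1, two distinct laws $\Pi_0,\Pi_1$ on $\mathcal M_1$ have a smallest order $r\ge2$ at which their correlation functions differ. We show that (9) extracts all the available information when the dates are dispersed.

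Let $f(k)=T^{-1}f_0(k/T)$, where $f_0$ is the density proportional to $(x-\tau)_+^2(1-\tau-x)_+^2$. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$.

**Theorem 2.** Assume A1 to A4 and B. Let the fixed laws $\Pi_0,\Pi_1$ first differ at order $r$, and put $\Delta=A_r^{\Pi_1}-A_r^{\Pi_0}$. Suppose that $N_r\to N<\infty$, and consider testing $\Pi_0$ against $\Pi_1$.

(i) Suppose $N>0$ and take $\psi=\Delta$. The test that rejects when
$$\hat a_r(\Delta)>\langle\Delta,A_r^{\Pi_0}\rangle+z_\alpha\|\Delta\|^2\Big(\sum_jS_j^2\Big)^{-1/2}$$
has limiting level $\alpha$ and limiting power $\Phi(\sqrt N\|\Delta\|-z_\alpha)$.

(ii) Suppose that the errors are normal and that the dates are i.i.d. with density $f$, independently of the profiles. If $r\ge4$, suppose also that $(T/\omega)^2\lambda^{r-3}\to\infty$. Then every test of asymptotic level $\alpha$ has asymptotic power at most $\Phi(\sqrt N\|\Delta\|-z_\alpha)$, even if it uses $f$ and all the $\beta_j,\delta_j,\sigma_j$.

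**Remarks.**

- For abrupt breaks against linear transitions over $d$ periods, $N_2\|\Delta\|^2=\sum_j(d/\omega_j)^3/1512$. With equal $\omega_j$, a 5% test has limiting power 80% at $d\approx21\,\omega n^{-1/3}$. Bai's (1997) 95% interval for one date has length about $22\,\omega$. The detectable transition is therefore about that length divided by $n^{1/3}$.
- When the dates are spread on the scale of $\omega$, the bandwidth in Theorem 1 of Carrasco and Peltier (2024) is of order $\omega n^{-1/8}$. Adjustments much shorter than their smoothing window can thus be detected.

## 6 Testing that the breaks are abrupt

We now allow an arbitrary profile in each series. Define the weighted mean duration
$$\bar d=\frac{\sum_j\omega_j^{-3}\,hD(M_j)}{\sum_j\omega_j^{-3}},$$
and consider
$$H_0:\ M_j=M^0\text{ for all }j,\qquad H_1:\ \bar d\ge h .$$
Under both hypotheses, the dates and profiles are otherwise restricted only by A4. Here $h$ is the duration to be detected and $2Lh$ is the longest span allowed for an adjustment. We let $L\to\infty$, so $H_1$ includes panels in which most series jump and a few adjust slowly.

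The answer involves the universal constant

$$\kappa=\inf_\Pi\frac{\|A_2^\Pi\|^2}{D(\Pi)^3},\tag{10}$$

where $\Pi$ ranges over finitely supported laws on $\bigcup_L\mathcal M_L$ with $D(\Pi)>0$. Inequality (4) gives $\kappa\ge2/3$. The uniform profile of length $d$ has $A_2(u)=(d-u)_+^3/(6d^2)$, which gives $\kappa\le6/7$.

**Theorem 3.** Assume A1 to A4, $L\to\infty$ and $N_2\to N\in[0,\infty]$. Take $r=2$ in (7).

(i) Suppose $N>0$. For every lag window, $t_n\xrightarrow{d}\mathcal N(0,1)$ uniformly over $H_0$. For every $\eta\in(0,\kappa)$ there is a lag window, depending only on $\eta$, such that
$$\liminf_n\ \inf_{H_1}P(t_n>z_\alpha)\ \ge\ \Phi\big(\sqrt{(\kappa-\eta)N}-z_\alpha\big).$$

(ii) Suppose that the errors are normal. Every sequence of tests $\phi_n$ with $\limsup_n\sup_{H_0}E\phi_n\le\alpha$ satisfies
$$\limsup_n\ \inf_{H_1}E\phi_n\ \le\ \Phi\big(\sqrt{\kappa N}-z_\alpha\big),$$
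even if it uses all the $\beta_j,\delta_j,\sigma_j$.

The proof shows that the Bartlett window $\psi(u)=(1-u/2)_+$ satisfies (i) with $2/3$ in place of $\kappa-\eta$. The duration it needs to reach a given power exceeds the minimax duration by a factor of at most $(9/7)^{1/3}<1.09$.

## 7 Estimation of the duration and of the profile

Assume B. Give $\mathcal M_1$ and the set of laws on it their weak topologies, under which both are compact and metrizable. For each $q\ge2$, choose lag windows $\psi_{q1},\psi_{q2},\dots$ that are dense in $L^2(\{u_q\le2\})$. For $r\in\{2,3,\infty\}$, consider the criterion
$$\mathcal C_r(\Pi')=\sum_{q=2}^r\sum_{i\ge1}2^{-q-i}\min\big\{1,\,|\hat a_q(\psi_{qi})-\langle\psi_{qi},A_q^{\Pi'}\rangle|\big\}.$$
Minimization is understood to within $1/n$. We call an estimator consistent if it converges in probability for every admissible $\Pi$ and all admissible distributions of the dates and errors.

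**Theorem 4.** Assume A1 to A4 and B.

(i) $D(\Pi)$ has a consistent estimator if and only if $n(h/\omega)^3\to\infty$.

(ii) If all series have the same unknown profile $M$, then $M$ has a consistent estimator if and only if $n(h/\omega)^4\to\infty$.

(iii) $\Pi$ has a consistent estimator if and only if $n(h/\omega)^r\to\infty$ for every $r$.

The estimators are obtained by minimizing $\mathcal C_2$ over all laws, $\mathcal C_3$ over point masses, and $\mathcal C_\infty$ over all laws, respectively. The conditions remain necessary when the errors are normal and the $\beta_j,\delta_j,\sigma_j$ are known.

**Remarks.**

- For $\omega n^{-1/3}\ll h\ll\omega n^{-1/4}$, the panel measures how long the adjustment takes. Yet in the setting of Theorem 2(ii) it cannot tell a front-loaded profile from its back-loaded mirror image.
- The duration can be estimated without knowing its order of magnitude. Suppose that A1 to A4 hold with $h=\omega n^{-1/3}$ and a possibly diverging $L$. Theorem 1 and (4) then give
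$$h\,\hat a_2(1_{[0,1]})=\bar d\,\{1+o_p(1)\}+O_p(\omega n^{-1/3}).$$

## 8 Conclusion

Under A1 to A4, the assumption that agents react instantaneously is testable far below the resolution at which any one reaction can be dated. The duration, a common shape, and the distribution of shapes become estimable at three different scales. In the worst case over the dates, ignorance of the individual coefficients costs no power asymptotically.

Our independence assumption is stronger than the martingale difference assumption of Carrasco and Peltier (2024). We have not treated dependent errors or adjustments as long as $\omega$, and we have not examined the accuracy of the approximations in small samples.

## 9 Proofs

Throughout, $C$ denotes a constant that does not depend on $n$, $j$, the dates or the profiles, and $n$ is large.

**Proof of Lemma 1.** Draw $M$ from $\Pi$, and then draw $X_1,X_2,\dots$ independently from $M$. Let $0=u_1\le u_2\le\dots\le u_q$. Given $M$, the product $\prod_iM(x+u_i)$ is the distribution function of $\max_i(X_i-u_i)$. Write $M=1-(1-M)$ in every factor but the first, and use $\int(M-M^0)=0$. This gives

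$$-E\max_i(X_i-u_i)=\iint\Big\{\prod_{i=1}^qM(x+u_i)-M^0(x)\Big\}dx\,d\Pi=\sum_{\emptyset\ne I\subset\{2,\dots,q\}}(-1)^{|I|}A^\Pi_{|I|+1}\big((u_i)_{i\in I}\big).\tag{11}$$

By symmetry and translation, $A_2^\Pi,\dots,A_q^\Pi$ determine the left side on all of $\mathbb R^q$. Its left derivative in $u_1$ is $P(X_i-X_1\le u_i-u_1\text{ for all }i)$. Hence they determine the joint law of the differences of $X_1,\dots,X_q$.

Suppose that $\Pi$ is a point mass and $M$ has characteristic function $\varphi$. With $q=3$ we obtain
$$Ee^{is(X_1-X_2)}=\varphi(s)\varphi(-s),\qquad E\big[i(X_1-X_3)e^{is(X_1-X_2)}\big]=\varphi'(s)\varphi(-s).$$
These give $\varphi'/\varphi$ near zero, and therefore the entire function $\varphi$. This is the argument of Kotlarski (1967).

For general $\Pi$, the empirical distribution of $X_i-q^{-1}\sum_{l\le q}X_l$, $i\le q$, is a function of the differences. It converges almost surely to $M$ as $q\to\infty$, so $\Pi$ is determined. ∎

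**Proof of Lemma 2.** By the Cameron–Martin formula, under the measure with density $Z(u)$ the process $Z(u+\cdot)/Z(u)$ has the original law of $Z$. Since $Z(0)=1$,
$$E\frac{Z(u)^2}{(\int Z)^2}=E\Big[Z(u)\frac{Z(u)Z(0)}{(\int Z)^2}\Big]=E\frac{Z(-u)}{(\int Z)^2}.$$
Integrating over $u$ gives the first equality.

By Dufresne (1990), $\int_0^\infty Z$ has the law of $2/E_1$, with $E_1$ standard exponential. Thus $1/\int Z$ has the law of $E_1E_2/\{2(E_1+E_2)\}$, with $E_2$ an independent copy. This equals $(E_1+E_2)V(1-V)/2$, where $V=E_1/(E_1+E_2)$ is uniform and independent of $E_1+E_2$. Its mean is $1/6$. ∎

**Proof of Lemma 3.** Condition on the pilot observations and the grid. In each term of $\hat\pi_bU_b$, the weight and the $r$ residuals use disjoint observations, so they are independent. If $t_1<k$, then $t_1$ and $\mathcal R_1$ precede the break and $Ee_{1t_1}=0$. Otherwise $t_r$ and $\mathcal R_r$ follow the break and $Ee_{rt_r}=0$. All terms are integrable because $\hat\gamma$ and $\hat\pi_b$ are bounded. ∎

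**Proof of Theorem 1.** We argue along an arbitrary sequence of indices $j$, dates and profiles, which gives uniformity. We keep the index $j$ only on $\omega_j$ and $\lambda_j$. Put
$$m_t=M((t-k)/h),\qquad H=\omega_j/\ell\to\infty,\qquad V=\ell h^{r-1}\omega_j^{-r}.$$
Call a block *ordinary* if it does not meet $J=[k-Lh,k+Lh]$. At most two blocks are not ordinary. Let $b^*$ be the block containing $\lceil k\rceil$.

Let $E_*$ denote expectation given the pilot observations and the grid, and let $\|\cdot\|_4$ be the corresponding norm. Define
$$\rho=1+\omega^{1/2}(\|\hat\beta-\beta\|+\|\hat\delta-\delta\|).$$
Since $T/\omega\to\infty$, we have $E\rho^4\le C$. Always, $\|\hat\gamma\|+\|\delta\|\le C\omega^{-1/2}$.

There is an event $\Omega$, determined by the pilot and the grid and with probability tending to one, on which three things hold: $\rho=1+o(1)$, $\omega^{1/2}\|\hat\gamma-\delta/\sigma^2\|=o(1)$, and $J$ lies in the core of $b^*$. The last follows from $(r\ell_0+Lh)/\ell\to0$.

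We use two elementary facts. First, a multilinear form of degree at most $r$ in the errors has squared $L^4$ norm at most $C$ times the sum of its squared coefficients. This follows by iterating the inequality $\|\sum d_t\|_4^2\le C\sum\|d_t\|_4^2$ for martingale differences.

Second, let $w_t$ be bounded numbers whose averages over $m_0$ consecutive periods tend to one uniformly. Partition $\mathbb R^r$ into lattice cubes of side $m_0$. Comparing a bounded, compactly supported $G$ with a constant on each cube gives

$$\Big|\sum_{t\in\mathbb Z^r}G(t)\prod_iw_{t_i}-\int G\Big|\le o(1)\int|G|+Cm_0^r\sum_{\text{cubes}}\operatorname{osc}G .\tag{12}$$

*Block statistics.* In any block, write $e_{it}=\pm(\varepsilon_t+\eta_{it})$. The term $\eta_{it}$ is the sum of a constant of order $\omega^{-1/2}$ and the prediction error due to the noise in $\mathcal R_i$. The variables $\max_t|\eta_{it}|$ are independent over $i$ and have $L^4$ norm at most $C\ell_0^{-1/2}$. All the $\eta_{it}$ are independent of the errors in the core.

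Expand the product in (5). A part with $q\ge1$ factors $\varepsilon$ is a multilinear form with at most $C\ell h^{q-1}$ nonzero coefficients. Each coefficient is bounded by $C\omega^{-r/2}h^{r-q}$ times a product of $r-q$ of the variables $\max_t|\eta_{it}|$. The squared $L^4$ norm of this part is therefore at most $CV(h/\ell_0)^{r-q}$. The part with $q=0$ has squared norm at most
$$C\omega^{-r}\ell^2h^{2r-2}\ell_0^{-r}\le CV\ell h/\ell_0^2=o(V).$$

Only $q=r$ contributes to first order. Its second moment is $\sum\psi^2\prod_i\sigma^2(x_{t_i}'\hat\gamma)^2$, to which (12) applies on $\Omega$. Hence, uniformly in $b$,

$$E_*U_b^4\le CV^2\ \text{ always},\qquad E_*U_b^2=V\{\|\psi\|^2+o(1)\}\ \text{ on }\Omega.\tag{13}$$

In an ordinary block, $U_b$ is a homogeneous multilinear form of degree $r\ge2$ in the errors. It is then orthogonal to $1$ and to $z_b$ under $E_*$.

*Bounds for the weights.* Under $E_*$, the $z_b$ are independent, with $|E_*z_b|\le C\rho/H$ and $\|z_b-E_*z_b\|_4\le CH^{-1/2}$. Since $|\zeta_b|\le1$ and $|\zeta_b-z_b|\le z_b^2$, we also have $|E_*\zeta_b|\le C\rho/H$. The variance of $\zeta_b$ is at most $C/H$. We claim that

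$$E_*P_b^2\le C\rho^2/H^2,\qquad E_*\sum_bP_b^3\le C\rho^2/H^2.\tag{14}$$

This is trivial if $\rho>H$. Otherwise, partition the blocks into consecutive groups $I$ with $H/\rho\le|I|\le4H/\rho$. Let $O_I$ be the largest absolute value of a sum of consecutive $\zeta_c$ within $I$. The summands are bounded and independent, and their absolute means and variances have bounded sums. Doob's inequality therefore gives $E_*e^{4O_I}\le C$.

For $b\in I$ we have $P_b\le e^{O_I}/|I|$, which proves the first bound. For the second, let $P(I)=\sum_{b\in I}P_b$, and let $P^I$ be the same quantity with the $\zeta_c$, $c\in I$, set to zero. Then $P^I$ is conditionally independent of $O_I$, and $e^{-2O_I}\le P(I)/P^I\le e^{2O_I}$. Consequently,
$$|I|^2E_*\sum_{b\in I}P_b^3\le E_*e^{4O_I}\,E_*P^I\le C\,E_*e^{-2O_I}\,E_*P^I\le C\,E_*P(I).$$
Summing over $I$ proves (14).

*Limits for the weights.* On $\Omega$, uniformly over ordinary blocks, $z_b$ has mean $\pm\{1+o(1)\}/(2H)$, with the positive sign after $J$. Its variance is $\{1+o(1)\}/H$ and its fourth moment is $O(H^{-2})$. The same is therefore true of $\zeta_b$. By the invariance principle,
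$$\log\big(P_{b^*+\lfloor Hu\rfloor}/P_{b^*}\big)\Rightarrow W(u)-|u|/2$$
on compact sets.

By the Hájek–Rényi inequality, with conditional probability at least $1-C/K$ we have $\log(P_a/P_{b^*})\le-|a-b^*|/(4H)$ for all $|a-b^*|\ge KH$. This controls the tails of the sums, so
$$HP_{b^*}\xrightarrow{d}\frac1{\int Z},\qquad H\sum_bP_b^2\xrightarrow{d}\frac{\int Z^2}{(\int Z)^2}.$$
Both variables are bounded in $L^2$, by (14) and $(\sum P_b^2)^2\le\sum P_b^3$. By Lemma 2, their means tend to $1/6$.

Next, $e^{-|\zeta_b|}\le\hat\pi_b/P_b\le e^{|\zeta_b|}$, so $|\hat\pi_b^a-P_b^a|\le C\hat\pi_b^a|\zeta_b|$ for $a=1,2$. The two factors on the right are conditionally independent, and $E_*|\zeta_b|\le C\rho H^{-1/2}$. It follows that

$$H\,E\hat\pi_{b^*}\to\frac16,\qquad H\,E\sum_b\hat\pi_b^2\to\frac16,\qquad\sum_b\hat\pi_b\le e.\tag{15}$$

*Mean.* By independence, $E_*(\hat\pi_bU_b)=E_*\hat\pi_b\,E_*U_b$, and $E_*U_b$ is obtained by replacing each residual in (5) by its mean. Monotonicity of $m_t$ gives
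$$|E_*e_{1t}|\le C\omega^{-1/2}m_t,\qquad|E_*e_{it}|\le C\omega^{-1/2}(1-m_t)\quad(i\ge2).$$
Hence
$$\sum_b|E_*U_b|\le C\omega^{-r}h^{r-1}\sum_tm_t(1-m_t)\le C\lambda^r\{1+D(M)\}.$$
Since $HE_*\hat\pi_b\le C\rho$, the complement of $\Omega$ contributes $o(\lambda^{r+1}\{1+D(M)\})$ to $ES$.

On $\Omega$, only $b^*$ contributes, and
$$E_*U_{b^*}=\sum_{t_1<\dots<t_r}\psi\Big(\frac{t_2-t_1}h,\dots,\frac{t_r-t_1}h\Big)\,m_{t_1}\prod_{i\ge2}(1-m_{t_i})\prod_{i\ge1}\hat\gamma'x_{t_i}x_{t_i}'\delta .$$
Apply (12) with $w_t=\omega_j\hat\gamma'x_tx_t'\delta$. The monotone factors have total variation one, so they contribute at most $Cm_0h^{r-1}$ to the oscillation term. The lag window, including the boundary of its support, contributes at most $Cm_0h^{r-1}\{1+D(M)\}$. Here we use $\int M(x+a)\{1-M(x)\}dx\le D(M)+a$ for $a\ge0$. Thus
$$E_*U_{b^*}=\lambda_j^r\big\{\langle\psi,A_r^M\rangle+o(1+D(M))\big\}.$$
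Together with (15) and $h/(\ell H)=\lambda_j$, this proves the first part of (8).

*Second moment.* By (13) and (14), the sum of $\hat\pi_bU_b$ over the blocks that are not ordinary has second moment $O(V/H^2)$. By (13) to (15), the diagonal terms of the ordinary blocks add up to $(V/H)\{\|\psi\|^2/6+o(1)\}$.

For the cross terms, fix ordinary blocks $b\ne c$ and condition also on all other blocks. Then $\hat\pi_b=g(\zeta_c)$ and $\hat\pi_c=\tilde g(\zeta_b)$. The conditional mean of $\hat\pi_bU_b\hat\pi_cU_c$ is the product of the means of $g(\zeta_c)U_c$ and $\tilde g(\zeta_b)U_b$.

From (6), $|g'|,|g''|\le g\le e\,g(0)$ on $[-1,1]$. Hence
$$|g(\zeta_c)-g(0)-g'(0)z_c|\le Cg(0)z_c^2 .$$
Since $U_c$ is orthogonal to $1$ and $z_c$, the mean of $g(\zeta_c)U_c$ is at most $Cg(0)\sqrt V\rho^2/H$ in absolute value. The same holds with $b$ and $c$ exchanged. Also $g(0)\tilde g(0)\le e^4P_bP_c$ for every outcome. Since $\sum_{b,c}P_bP_c=1$, the cross terms add up to at most $CV\,E\rho^4/H^2=o(V/H)$.

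As $(h/\ell)^2V/H=\lambda_j^{r+1}$, the second part of (8) follows.

*Normality.* Since $D(M)\le L/2$ and $L\lambda\to0$, we have $(ES_j)^2=o(ES_j^2)$. By Jensen's inequality, (13) and (15),
$$E\Big(\sum_b\hat\pi_bU_b\Big)^4\le e^3E\sum_b\hat\pi_bU_b^4\le CV^2 .$$
Therefore $\sum_jES_j^4/N_r^2\le C(\omega/\ell)^2/n=o(1/(n\lambda^2))$. The $S_j$ are independent, so Chebyshev's inequality and Lyapunov's theorem complete the proof. ∎

**Proof of Theorem 2.** Part (i) follows from (9) and the convergence of $\sum_jS_j^2/(N_r\|\Delta\|^2)$ to one. For (ii), we bound the Hellinger distance between the two laws of one series, uniformly in $j$.

*Notation.* Put $v_t=x_t'\delta/\sigma$ and $Y_t=(y_t-x_t'\beta)/\sigma$, so that $v_t^2\le C/\omega$. For $g,g',m\in\mathbb R^T$, let
$$[g,g']=\sum_tv_t^2g_tg_t',\qquad\Lambda(m)=\exp\Big(\sum_tv_tm_tY_t-\tfrac12[m,m]\Big).$$
Then $\Lambda(m)$ is the density of $Y$ under the path $m$, relative to the standard normal law. Integrals of densities are taken against that law. Under $\Pi_i$, the density is $p_i=\iint\Lambda(m)f(k)\,dk\,d\Pi_i(M)$, with $m_t=M((t-k)/h)$.

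For integers $b$, define
$$I_b=(bh,(b+1)h],\qquad I_b^+=((b-1)h,(b+2)h],\qquad s_t^b=1\{t>bh\},\qquad q_b=\frac13\int_{I_b^+}f .$$
The $q_b$ sum to one, and we ignore the indices with $q_b=0$. Our reference is the mixture of abrupt breaks $\bar p=\sum_bq_b\Lambda(s^b)$. Write $\bar E$ for its expectation and $\pi_b=q_b\Lambda(s^b)/\bar p$ for its posterior.

*Comparison with the reference.* We have $p_i=\sum_bq_bp_{ib}$, where $p_{ib}$ is the mixture conditional on $k\in I_b^+$. Each path in $p_{ib}$ satisfies $[m-s^b,m-s^b]\le C\lambda$. Under $s^b$, the ratio $\Lambda(m)/\Lambda(s^b)$ is lognormal with mean one and log-variance at most $C\lambda$. Since $p_i/\bar p=\sum_b\pi_bp_{ib}/\Lambda(s^b)$, Jensen's inequality gives, for every $a\ge1$,

$$\bar E|p_i/\bar p-1|^a\le C_a\lambda^{a/2}.\tag{16}$$

*Concentration of the posterior.* We show that

$$\bar E\pi_b^2\le C\lambda q_b,\qquad\bar E\sum_b\pi_b^2\le\lambda_j\{1/6+o(1)\}.\tag{17}$$

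Let $E_b$ denote expectation under $s^b$. Then $\bar E\pi_b^2=q_bE_b\pi_b$, and
$$1/\pi_b=\sum_a(q_a/q_b)\,\Lambda(s^a)/\Lambda(s^b).$$
Since $f_0$ is continuous and unimodal and $\omega/T\to0$, we have $q_a\ge q_b/2$ for the $\lceil1/\lambda\rceil$ indices next to $b$ in the direction of the mode. The inequality between harmonic and arithmetic means bounds $\pi_b$ by $2\lambda$ times the average of $\Lambda(s^b)/\Lambda(s^a)$ over these indices. These ratios have bounded moments under $E_b$, which proves the first bound.

Now let $bh/T$ stay in a compact subset of $(\tau,1-\tau)$, and keep only the terms $|a-b|\le K/\lambda_j$ in $1/\pi_b$. For these terms $q_a/q_b\to1$. The truncated sum times $\lambda_j$ converges in law to $\int_{-K}^KZ$, and its reciprocal is bounded in $L^2$ by the same inequality between means. Thus $\limsup E_b\pi_b/\lambda_j\le E(\int_{-K}^KZ)^{-1}$, which decreases to $1/6$ as $K\to\infty$. The remaining indices have arbitrarily small total mass and are covered by the first bound. This proves (17).

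*Localization.* Write $ms^b$ for the coordinatewise product. Telescoping gives
$$\Lambda(m)-1=\sum_{b\ge0}\{\Lambda(ms^b)-\Lambda(ms^{b+1})\}.$$
If $k$ lies to the right of $I_b^+$, the $b$th term is zero. If $k$ lies to its left, the term does not depend on $M$. In both cases it integrates to zero against $\Pi_1-\Pi_0$. Hence

$$p_1-p_0=\sum_bq_b\int\Lambda(s^b+g)\,d\mu_b(g),\tag{18}$$

where the signed measure $\mu_b$ is defined by
$$q_b\int F(s^b+g)\,d\mu_b(g)=\int_{I_b^+}\!\int\{F(ms^b)-F(ms^{b+1})\}\,d(\Pi_1-\Pi_0)(M)\,f(k)\,dk$$
for bounded $F$. It has total mass zero and total variation at most 12. It is carried by vectors with $|g_t|\le1$ that vanish outside $(bh,(b+3)h]$.

Take $t_1\le\dots\le t_q$ in that interval and put $u_i=(t_i-t_1)/h$. Then
$$q_b\int\prod_i(1+g_{t_i})\,d\mu_b=1\{t_1\in I_b\}\int\Big[\int\prod_iM\Big(\frac{t_i-k}h\Big)d(\Pi_1-\Pi_0)\Big]f(k)\,dk .$$
The bracket is bounded by one and vanishes unless $|k-t_1|\le h$. By (11), its Lebesgue integral in $k$ is zero for $q<r$ and is $(-1)^{r-1}h\Delta(u)$ for $q=r$.

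Replace $f$ by its average $q_b/h$ on $I_b^+$, and put $\chi_b=h\operatorname{osc}_{I_b^+}(f)/q_b$. Expanding $g=(1+g)-1$, we obtain

$$\int\prod_{i=1}^qg_{t_i}\,d\mu_b=\begin{cases}O(\chi_b),&1\le q<r,\\(-1)^{r-1}1\{t_1\in I_b\}\Delta(u)+O(\chi_b),&q=r.\end{cases}\tag{19}$$

Moments of every order are bounded by 12. Since $f'^2/f\le CT^{-3}$, the Cauchy–Schwarz inequality gives $(\operatorname{osc}_{I_b^+}f)^2\le ChT^{-3}q_b$. There are $O(T/h)$ indices, so

$$\sum_bq_b\chi_b^2\le C(h/T)^2.\tag{20}$$

*Expansion.* Let $g$ and $g'$ be in the supports of $\mu_b$ and $\mu_c$. Use $\Lambda(m)\Lambda(m')=\Lambda(m+m')e^{[m,m']}$, and then shift $Y_t$ by $v_t(g_t+g_t')$. This yields the exact identity

$$q_bq_c\int\frac{\Lambda(s^b+g)\Lambda(s^c+g')}{\bar p}=e^{[g,g']}\,\bar E\big[\pi_b\pi_c\,\Gamma_{bc}\big],\qquad\Gamma_{bc}=\frac{e^{[g,s^c]+[g',s^b]}}{\sum_a\pi_ae^{[g+g',s^a]}}.\tag{21}$$

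By (18), $\int(p_1-p_0)^2/\bar p$ is the sum over $b,c$ of the integrals of (21) against $\mu_b\otimes\mu_c$.

We expand (21) in the coordinates of $g$ and $g'$. Measure a polynomial by the sum of the absolute values of its coefficients. This norm is submultiplicative, and each exponent in (21) has norm at most $C_1\lambda$. The series for $\Gamma_{bc}$ has constant term one and is majorized by $e^{C_1\lambda z}/(2-e^{C_1\lambda z})$. Its part of degree $i$ in $g$ and $i'$ in $g'$ therefore has norm at most $(C\lambda)^{i+i'}$.

Index by $(l,i,i')$ the product of this part with $[g,g']^l/l!$. That term has degrees $l+i$ in $g$ and $l+i'$ in $g'$, and norm at most $(C\lambda)^{l+i+i'}$. The series converges absolutely. A term integrates to zero if either degree is zero.

By (19), Jensen's inequality and (20), the terms with $l=0$ contribute in total at most
$$C\,\bar E\Big\{\sum_b\pi_b(\lambda\chi_b+\lambda^r)\Big\}^2\le C\{\lambda^2(h/T)^2+\lambda^{2r}\}.$$

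The terms with $l\ge1$ vanish unless $|b-c|\le2$. Set aside the term $(r,0,0)$, and classify the others according to whether two, one or none of their degrees are below $r$. For given $b,c$, they contribute at most
$$C\,\bar E(\pi_b\pi_c)\{\lambda\chi_b\chi_c+\lambda^r(\chi_b+\chi_c)+\lambda^{r+1}\}.$$
By (17), (20) and the Cauchy–Schwarz inequality, the sum of these bounds over $|b-c|\le2$ is at most
$$C\{\lambda^2(h/T)^2+\lambda^{r+1}h/T+\lambda^{r+2}\}.$$

The term $(r,0,0)$ equals $\bar E(\pi_b\pi_c)$ times
$$\frac1{r!}\sum_{t_1,\dots,t_r}\prod_iv_{t_i}^2\int\prod_ig_{t_i}\,d\mu_b\int\prod_ig'_{t_i}\,d\mu_c .$$
The errors in (19) contribute amounts of the kind just bounded. The leading parts of (19) have disjoint supports for $b\ne c$, because the smallest index lies in only one $I_b$. For $b=c$, they give $\lambda_j^r\{\|\Delta\|^2+o(1)\}$ by (12), since only $O(h^{r-1})$ tuples have ties.

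Finally, $\lambda^2(h/T)^2=\lambda^4(\omega/T)^2=o(\lambda^{r+1})$. This holds by A3 if $r\le3$ and by assumption if $r\ge4$. Using (17), we conclude that

$$\int\frac{(p_1-p_0)^2}{\bar p}\le\frac{\lambda_j^{r+1}}6\{\|\Delta\|^2+o(1)\}.\tag{22}$$

*Power.* Fix $\eta\in(0,1)$. On the event where $|p_i/\bar p-1|\le\eta$ for $i=0,1$,
$$(\sqrt{p_1}-\sqrt{p_0})^2\le\frac{(p_1-p_0)^2}{4(1-\eta)\bar p},\qquad\Big|\frac{p_1}{p_0}-1\Big|\le\frac{2\eta}{1-\eta}.$$
By (16), the complement has probability $O(\lambda^{r+2})=o(1/n)$ under both $p_0$ and $p_1$. Restoring $j$ and using (22), we get
$$\limsup_n\sum_j\int(\sqrt{p_{1j}}-\sqrt{p_{0j}})^2\le\frac{N\|\Delta\|^2}4,$$
and, for every $\eta>0$,
$$\sum_j\int_{|p_{1j}/p_{0j}-1|\ge\eta}(\sqrt{p_{1j}}-\sqrt{p_{0j}})^2\to0 .$$

Oosterhoff and van Zwet (1979) show that if the second condition holds and the first sum tends to $s^2/4$, then the log likelihood ratio of the product measures converges under the null to $\mathcal N(-s^2/2,s^2)$. Every subsequence has a further subsequence along which this applies, with $s\le\sqrt N\|\Delta\|$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(s-z_\alpha)$. ∎

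**Proof of Theorem 3.** (i) Normality under $H_0$ follows from Lemma 3 and Theorem 1.

Let $\mathcal A$ be the convex set of functions $A_2^\Pi$, with $\Pi$ as in (10) and $D(\Pi)\ge1$. Suppose that a lag window $\psi\ge0$, supported in $[0,R]$, satisfies

$$\langle\psi,A\rangle\ge\|\psi\|^2\quad\text{for all }A\in\mathcal A.\tag{23}$$

Under $H_1$, the average $\bar A$ of the $A_2^{M_j}$ with weights proportional to $\omega_j^{-3}$ lies in $\mathcal A$. By (4) and (23), $1+\bar A(0)\le C\langle\psi,\bar A\rangle$. Hence (8) gives
$$\sum_jES_j=N_2\langle\psi,\bar A\rangle\{1+o(1)\}\ge N_2\|\psi\|^2\{1+o(1)\}.$$
By Theorem 1, the minimum power is asymptotically at least $\Phi(\sqrt N\|\psi\|-z_\alpha)$. By (4), the Bartlett window satisfies (23), with $\|\psi\|^2=2/3$.

To approach $\kappa$, restrict the elements of $\mathcal A$ to $[0,R]$, and let $\psi_R$ be the element of smallest norm in their closure in $L^2[0,R]$. It is nonnegative and $1/2$-Lipschitz, and it satisfies (23) by the projection theorem. It remains to show that $\liminf_{R\to\infty}\|\psi_R\|^2\ge\kappa$.

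Take $A=A_2^\Pi\in\mathcal A$. As $\kappa<1$, we may assume $\int_0^RA^2\le1$, so that $A(R/2)\le(2/R)^{1/2}$. Translate each profile to have median zero, move its mass outside $[-R/2,R/2]$ to the nearer endpoint, and recentre it. Call the result $\tilde M$. Then $A_2^{\tilde M}\le A_2^M$, and $A_2^{\tilde M}$ vanishes beyond $R$. In the median-zero coordinates,
$$D(M)-D(\tilde M)\le\int_{R/2}^\infty(1-M)+\int_{-\infty}^{-R/2}M\le2A_2^M(R/2).$$
The last inequality follows by restricting (3) to $x\ge0$ and to $x<-R/2$. Averaging over $\Pi$ and using (10), we find for $R>8$ that
$$\int_0^RA^2\ge\|A_2^{\tilde\Pi}\|^2\ge\kappa\big(1-\sqrt{8/R}\big)^3 .$$

(ii) We may assume $N<\infty$. Dilating the profiles by $c$ multiplies $D$ by $c$ and $\|A_2\|^2$ by $c^3$. So for each $\eta>0$ there is a finitely supported $\Pi_1$ on some $\mathcal M_{L_1}$ with $D(\Pi_1)>1$ and $\|A_2^{\Pi_1}\|^2\le\kappa+\eta$.

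Draw the profiles from $\Pi_1$ and the dates from $f$. Since $L\to\infty$, the law of large numbers shows that the resulting configuration belongs to $H_1$ with probability tending to one. The minimum power over $H_1$ is therefore at most the power against this mixture, plus $o(1)$.

Replace $h$ by $L_1h$ and shrink the profiles by $L_1$. This changes neither the paths nor $N_2\|A_2^{\Pi_1}\|^2$. Theorem 2(ii), with $\Pi_0$ the point mass at $M^0$ and $r=2$, bounds the power by $\Phi(\sqrt{(\kappa+\eta)N}-z_\alpha)$. Let $\eta\to0$. ∎

**Proof of Theorem 4.**

*Sufficiency.* Take $r=2$, $3$ or $\infty$ according to the case. The stated condition gives $N_q\to\infty$ for each finite $q\le r$. By (9) and dominated convergence, $\mathcal C_r(\Pi)\to0$ in probability.

Let $d_r(\Pi,\Pi')$ be the criterion with each $\hat a_q(\psi_{qi})$ replaced by $\langle\psi_{qi},A_q^\Pi\rangle$. The minimizer $\hat\Pi$ satisfies $d_r(\Pi,\hat\Pi)\le2\mathcal C_r(\Pi)+1/n$. The function $d_r$ is continuous, and it vanishes only when the correlation functions agree up to order $r$. By (4) and Lemma 1, the quantity to be estimated then agrees as well. That quantity is continuous in $\Pi$, so compactness gives consistency.

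*Necessity in (i) and (ii).* If the condition fails, then $N_r$ has a finite limit along a subsequence, with $r=2$ in (i) and $r=3$ in (ii). For (i), compare $M^0$ with the uniform profile. For (ii), compare an asymmetric profile with its mirror image. These two have the same $A_2$, and so first differ at order 3 by Lemma 1. A consistent estimator would give a test whose two error probabilities tend to zero, contradicting Theorem 2(ii).

*Necessity in (iii).* Suppose that $n\lambda^a$ is bounded along a subsequence, for some positive integer $a$. Take normal errors and $k_j=T/2$. Consider the profiles $(1-p)M^0+pM^1$, where $M^1$ is uniform on $[-1,1]$. Let $\nu_0\ne\nu_1$ be two laws of $p\in[0,1]$ with the same moments up to order $2a$. They induce distinct laws $\Pi_0$ and $\Pi_1$.

In the notation of the proof of Theorem 2, the paths are $m^0+pg$, where $m^0$ is the abrupt path and $[g,g]\le C\lambda$. The two densities of a series satisfy
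$$\Big(\int|p_1-p_0|\Big)^2\le\int\frac{(p_1-p_0)^2}{\Lambda(m^0)}=\iint e^{pp'[g,g]}\,d(\nu_1-\nu_0)(p)\,d(\nu_1-\nu_0)(p')\le C\lambda^{2a+1}.$$
The total variation distance between the two laws of the panel is thus at most $Cn\lambda^{a+1/2}$, which tends to zero along the subsequence. No estimator can be consistent under both. ∎
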